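# The Noise Threshold for Training Deep Networks on Gaussian-Corrupted Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks with $L$ hidden layers, input dimension and width $d$, and weight matrices of spectral norm at most $B\ge1$. They are trained for the clean logistic risk from inputs in $[-1,1]^d$ observed with $N(0,\sigma^2I)$ error. Put $\Lambda=\sum_{l=1}^{L+1}B^{2l}$. For a class of activations analytic in a strip, including tanh and sine, we show that an imaginary Gaussian perturbation approximately restores the whole clean forward pass from one noisy input when $\sigma^2\Lambda\log(Ld)$ is small. The noise may have norm tending to infinity, and the score need not be entire. Guarded complex-corrected SGD then satisfies the clean stationarity bound up to an inverse-polynomial term. For tanh networks with fixed $B$ and $2\le L\le d^{1/8}$, this noise range is optimal up to a constant factor among all learners. At fixed accuracy, polynomially many examples suffice when $\sigma^2\Lambda\log d\le c$, while $\exp(d^{1/4})$ are necessary in the worst case when $\sigma^2\Lambda\log d\ge C$. We also give lower bounds for sine and ReLU networks. Finally, at fixed noise, depth, norm bound and accuracy, competing with tanh networks whose preactivations are bounded takes $\exp\Theta((\log d)^L\log\log d)$ examples. The learning upper bounds concern sample size, not running time.

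## 1 Introduction

Let $h_\theta$ be a neural network, and suppose that the clean risk

$$F(\theta)=\mathbb E\,\ell(Yh_\theta(Z)),\qquad \ell(t)=\log(1+e^{-t}),$$

is to be minimized from examples $(W,Y)$ whose inputs $W=Z+U$ carry Gaussian error of known covariance. Complex-corrected stochastic gradient descent (CCSGD) [1] evaluates the gradient at $W+iV$, where $V$ is a simulated independent copy of $U$. Its guarantees require an entire score of exponential growth. The authors of [1] train a sine network with one hidden layer, note that their convergence theory does not cover it, and leave non-entire scores open.

Deep networks present two obstacles. First, tanh has poles and a composition of two sines grows doubly exponentially, so the exact correction lemma of [1] does not apply. Second, noise of variance $\sigma^2$ per coordinate has norm about $\sigma\sqrt d$. An argument that treats the perturbation as small therefore stops at $\sigma^2\approx1/d$.

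We show that, for networks of fixed depth and bounded spectral norms, complex correction works up to $\sigma^2\approx1/\log d$. For tanh networks with at least two hidden layers, no method goes further.

1. *Recovery of the forward pass.* Along a complex Brownian path from $Z$ to $W+iV$, every neuron is a martingale. Below the threshold, with high probability all neurons stay close to their clean values simultaneously. This gives gradient and stationarity bounds that are uniform over the parameter set.

2. *A matching impossibility theorem.* For tanh networks, raising the noise variance by a constant factor changes the worst-case sample complexity from polynomial to stretched exponential. When $B=1$ and $2\le L\le d^{1/8}$, the transition occurs at $\sigma^2\asymp1/(L\log d)$.

3. *The cost of depth at constant noise.* Bounded preactivations remove the stretched-exponential obstruction. At fixed depth, each hidden tanh layer then multiplies the logarithm of the optimal sample size by a factor of order $\log d$.

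## 2 Related work

Table 1. The closest results and the sources of the techniques used here.

| Work | Main result | Relation to this paper |
|---|---|---|
| Stefanski [16]; Novick–Stefanski [14] | Exact complex correction of integrable entire scores | We use their perturbation where exactness is unavailable. |
| CCSGD [1]; Dufraiche et al. [8] | Corrected SGD under analyticity and growth conditions on the loss | We treat deep networks and prove lower bounds for all learners. |
| Fan–Truong [9]; Butucea–Taupin [3] | Errors-in-variables regression with a scalar input | Our question concerns growing dimension and depth. |
| Koltchinskii–Zhilova [12]; Chang–Kuchibhotla [5] | High-order debiasing of general smooth functionals | Their guarantees need small total noise. Here $\mathbb E\lVert U\rVert^2$ may be of order $d/\log d$. |
| Lepski–Nemirovski–Spokoiny [13]; Cai–Low [4] | Moment-matching lower bounds for additive functionals | This is the first step of our lower bounds. |
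| Paturi [15]; Bun–Thaler [2] | Approximate degree and composition of dual polynomials | We adapt these ideas to analytic layers and Gaussian noise. |
| Dagan–Feldman [7] | Exponential lower bounds for noninteractive private learning | They also hide a label reversal by matching moments. |

That holomorphic functions preserve conformal martingales is classical [10], and our optimization step is the standard projected minibatch argument [11].

**Contributions.** To our knowledge, three things are new. The first is the observation that layerwise spectral norms confine the complex forward pass even when the perturbation is large. The second is the resulting threshold, with a converse that matches in both dimension and depth. The third is the law $(\log d)^L\log\log d$ for the logarithm of the sample size under bounded preactivations.

## 3 Guarded complex correction

Let $d\ge3$, $L\ge1$, $B\ge1$ and $0<\sigma\le1$. The clean pair $(Z,Y)$ has an arbitrary law $P$ on $[-1,1]^d\times\{\pm1\}$. The error $U\sim N(0,\Omega)$ is independent of it, and $\Omega\preceq\sigma^2I$ is known. The network is

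$$x^0=z,\qquad u^l=A_lx^{l-1}+b_l\ \ (l\le L+1),\qquad x^l=\phi(u^l)\ \ (l\le L),\qquad h_\theta(z)=u^{L+1}.$$

The activation $\phi$ acts coordinatewise. The matrices $A_1,\dots,A_L$ are $d\times d$, and $A_{L+1}$ is a row. Narrower layers are included by padding with zeros. All parameters are trained, within the compact convex set

$$\Theta=\{\theta:\ \|A_l\|_{\rm op}\le B,\ \|b_l\|_\infty\le Bd\ \text{ for all } l\}.$$

Unmarked norms of vectors are Euclidean.

**Assumption 3.1 (Activation).** The function $\phi$ maps $\mathbb R$ into $[-1,1]$, is holomorphic on $|\operatorname{Im}u|<3/2$, and satisfies $|\phi'(u)|\le e^{2(\operatorname{Im}u)^2}$ for $|\operatorname{Im}u|\le1$.

Both tanh and sine qualify, because $|\tanh'(x+iy)|\le\cos^{-2}y$ and $|\cos(x+iy)|\le\cosh y$. Set

$$\Lambda=\sum_{l=1}^{L+1}B^{2l},\qquad r_l=\frac{B^l}{\sqrt\Lambda},\qquad p_\sigma=4(Ld+1)\exp\Big(-\frac1{220\,\Lambda\sigma^2}\Big).$$

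Let $\mathcal O_\theta$ be the set of $q\in\mathbb C^d$ for which, successively in $l$, every coordinate of $u^l(q)$ has imaginary part smaller than $3/2$ in absolute value. This set is open. The preactivations and the score $g(\theta;q,y)=\nabla_\theta\ell(yh_\theta(q))$ are holomorphic on it. The *guard* is

$$\mathcal G_\theta=\{q\in\mathcal O_\theta:\ \|\operatorname{Im}u^l(q)\|_\infty\le r_l\ \text{ for all } l\le L+1\}.$$

By induction on the layers, it is closed in $\mathbb C^d$. Membership is checked during the forward pass. Define

$$G(\theta;q,y)=\operatorname{Re}g(\theta;q,y)\ \text{ if } q\in\mathcal G_\theta,\qquad G(\theta;q,y)=0\ \text{ otherwise}.$$

**Algorithm 1** Guarded CCSGD

**Require:** $\theta_1\in\Theta$, step size $\eta$, batch size $n_b$, covariance $\Omega$

1. **for** $t=1,\dots,T$ **do**
2. &emsp;Take fresh examples $(W_j,Y_j)$ and independent $V_j\sim N(0,\Omega)$, $j\le n_b$
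3. &emsp;$G_t\leftarrow n_b^{-1}\sum_jG(\theta_t;W_j+iV_j,Y_j)$
4. &emsp;$\theta_{t+1}\leftarrow\Pi_\Theta(\theta_t-\eta G_t)$, where $\Pi_\Theta$ is Euclidean projection
5. **end for**

**Lemma 3.2 (Bounds on the guard).** Under Assumption 3.1, for $\theta\in\Theta$, $q\in\mathcal G_\theta$ and $y=\pm1$,

$$\|D_qu^l(q)\|_{\rm op}\le e^2B^l,\qquad \|g(\theta;q,y)\|^2\le C\Lambda(d+\|q\|^2),\qquad |\ell(yh_\theta(q))|\le11Bd,$$

where $C$ is an absolute constant.

## 4 Main results

Proofs are in Appendix A. In Theorems 4.1–4.3, $c$ and $C$ are positive absolute constants.

**Theorem 4.1 (Recovery of the forward pass).** Suppose Assumption 3.1 holds. Fix $\theta\in\Theta$ and $z\in\mathbb R^d$. Let $Q=z+U+iV$ with $U,V$ independent $N(0,\Omega)$. There is an event $\mathcal E$ of probability at least $1-p_\sigma$ on which $Q\in\mathcal G_\theta$ and

$$\|u^l(Q)-u^l(z)\|_\infty<r_l\qquad\text{for every } l\le L+1.$$

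Moreover, for all $t>0$,

$$\mathbb P\big(\mathcal E,\ |h_\theta(Q)-h_\theta(z)|\ge t\sigma\sqrt\Lambda\big)\le4e^{-t^2/220}.$$

Thus one noisy input determines the clean output to within $O(\sigma\sqrt\Lambda)$, with no prior on $z$. The dimension enters only through $p_\sigma$. For any fixed $k$, we have $p_\sigma\le(Ld)^{-k}$ once $\sigma^2\Lambda\log(Ld)$ is below a constant depending on $k$.

**Theorem 4.2 (Gradients and stationarity).** Suppose Assumption 3.1 holds. For $\theta\in\Theta$, $z\in[-1,1]^d$, $y=\pm1$ and $Q$ as above,

$$\|\mathbb EG(\theta;Q,y)-g(\theta;z,y)\|^2\le C\Lambda d\,p_\sigma,\qquad \mathbb E\|G(\theta;Q,y)\|^2\le C\Lambda d. \tag{4.1}$$

Let $\beta>0$ be a Lipschitz constant of $\nabla F$ on $\Theta$, and take $\eta=1/(2\beta)$. Write $\mathcal P(\theta)=\eta^{-1}[\theta-\Pi_\Theta(\theta-\eta\nabla F(\theta))]$ for the clean projected gradient. Algorithm 1 satisfies

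$$\frac1T\sum_{t=1}^T\mathbb E\|\mathcal P(\theta_t)\|^2\le\frac{8\beta F(\theta_1)}T+C\Lambda d\Big(\frac1{n_b}+p_\sigma\Big).$$

With clean inputs, the same argument gives this bound without the term $p_\sigma$.

To compare with arbitrary methods, take $\Omega=\sigma^2I$ from now on. For $0<\varepsilon\le1/4$, let $n^*(\varepsilon)$ be the least $n\ge1$ for which some learner, given $n$ independent examples $(W,Y)$, returns a predictor $\hat h$ with

$$\mathbb E\,\ell(Y\hat h(Z))\le\inf_{\theta\in\Theta}F(\theta)+\varepsilon\qquad\text{for every law } P. \tag{4.2}$$

The expectation covers the training data and a fresh clean pair. The learner may be randomized and computationally unbounded, and $\hat h$ need not be a network.

**Theorem 4.3 (Below the threshold).** Under Assumption 3.1, if $\sigma^2\Lambda\log(BLd/\varepsilon)\le c$, then

$$n^*(\varepsilon)\le CB^2Ld^4\varepsilon^{-2}\log(d\Lambda/\varepsilon).$$

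The bound is attained by minimizing the guarded complex-corrected loss over a finite subset of $\Theta$.

**Theorem 4.4 (Above the threshold).** Fix $B\ge1$ and $0<\alpha<1/2$. The following hold for all sufficiently large $d$.

(a) If $\phi=\tanh$, $2\le L\le d^{\alpha/2}$ and $\sigma^2\Lambda\log d\ge C(\alpha,B)$, then $n^*(1/4)\ge\exp(d^{1/2-\alpha})$.

(b) If $\phi=\sin$, $L\ge3$ is fixed and $\sigma^2\ge(\log d)^{\alpha-1}$, then $n^*(1/4)\ge\exp(d^{1/2-\alpha})$.

(c) If $\phi$ is the ReLU, $L=2$ and $\sigma^2\ge d^{\alpha-1}$, then $n^*(1/4)\ge\exp(d^{\alpha/3})$.

In each hard instance, some network classifies with margin one except with probability $1/d$. The lower bound survives telling the learner the law of $Z$ and this network up to its sign.

Part (b) shows that an entire score does not remove the obstruction. Part (c) shows that the regularity of the activation matters. Its exponent cannot be improved: a ReLU network obeys $\mathbb E|h_\theta(W)-h_\theta(Z)|\le\sigma\sqrt{\Lambda d}$, so noise with $\sigma^2=o(1/d)$ is negligible.

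Combining Theorem 4.3 with part (a) at $\alpha=1/4$ locates the transition.

**Corollary 4.5 (Noise threshold).** Fix $B\ge1$ and $0<\varepsilon\le1/4$. There are $c,C>0$ such that, for tanh networks with $d$ large and $2\le L\le d^{1/8}$,

$$\sigma^2\le\frac c{\Lambda\log d}\ \Longrightarrow\ n^*(\varepsilon)\le d^5,\qquad\quad \sigma^2\ge\frac C{\Lambda\log d}\ \Longrightarrow\ n^*(\varepsilon)\ge\exp(d^{1/4}).$$

The hard networks have some very large preactivations. To exclude these, define $n^*_{\rm bd}(\varepsilon)$ by restricting the infimum in (4.2) to those $\theta\in\Theta$ for which $\|u^l(Z)\|_\infty\le3$ almost surely for every $l\le L+1$. The learner is not told which parameters qualify.

**Theorem 4.6 (The cost of depth).** Fix $L\ge1$, $B\ge1$, $0<\sigma\le1$ and $0<\varepsilon\le1/4$. For tanh networks there are $c,C>0$ such that, for all large $d$,

$$c(\log d)^L\log\log d\ \le\ \log n^*_{\rm bd}(\varepsilon)\ \le\ C(\log d)^L\log\log d.$$

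The upper bound holds for every activation satisfying Assumption 3.1. The lower bound holds even for noise-free labels, with $Yh_\theta(Z)\ge1$ almost surely for a qualifying $\theta$.

## 5 An explicit example

The gap between complex and finite-order correction already appears with two hidden layers. Let $z_0=(1,\dots,1)$ and

$$h(z)=\tanh\psi(z),\qquad \psi(z)=1+\frac1{\sqrt d}\sum_{j=1}^d(\tanh z_j-\tanh1).$$

This network has $B=1$, and $h(z_0)=\tanh1$. Take $\sigma=d^{-\gamma}$ with $0<\gamma<1/4$. By Theorem 4.1, $h(z_0+U+iV)\to\tanh1$ in probability.

For fixed $\lambda\ge1$, the variable $\psi(z_0+\lambda U)$ has variance at most one and mean

$$1+\sqrt d\,\big[\tfrac12\lambda^2\sigma^2\tanh''(1)+O(\sigma^4)\big]\le-c\,d^{1/2-2\gamma}$$

for large $d$. Hence $h(z_0+\lambda U)\to-1$ in probability. For each fixed $j\ge1$, the chain rule bounds the iterated Laplacian by $|\Delta^jh|\le C_jd^je^{-2|\psi|}$. This tends to zero in probability at $z_0+U$.

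Consequently naive evaluation, every fixed-order Taylor correction of $h$, and every fixed affine SIMEX extrapolation [6] of $h$ all converge to $-1$. They have the wrong sign, while complex correction is consistent.

## 6 Further work

### 6.1 Sharper thresholds

Corollary 4.5 locates the transition only up to a constant factor. We do not have an upper bound matching the exponent $1/2$ in Theorem 4.4. For sine networks, the threshold is determined only as $(\log d)^{-1+o(1)}$.

### 6.2 Other input and noise laws

The lower bounds use specially designed input distributions. Inputs with strong concentration properties may tolerate more noise. It also remains to find the threshold for the non-Gaussian conjugate pairs discussed in [1].

## A Proofs of the main results

### A.1 Proof of Lemma 3.2

We have $r_l\le1$ and $\sum_lr_l^2=1$. On the guard, the matrix $\operatorname{diag}\phi'(u^l)$ has norm at most $e^{2r_l^2}$, and the product of these bounds over all layers is at most $e^2$. The chain rule gives

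$$\|D_qu^l\|_{\rm op}\le e^2B^l,\qquad \|\partial h_\theta/\partial u^l\|\le e^2B^{L+1-l}.$$

Integrating $\phi'$ vertically gives $\|x^l\|_\infty\le1+e^2<9$ for $l\ge1$. The gradient of $h_\theta$ in $(A_l,b_l)$ has squared norm $\|\partial h_\theta/\partial u^l\|^2(1+\|x^{l-1}\|^2)$. Also $|\ell'(t)|=|1+e^t|^{-1}\le1$ for $|\operatorname{Im}t|\le\pi/2$. Summing over $l$ bounds the score. Finally, $|h_\theta|\le9B\sqrt d+Bd$ and $|\ell(yh_\theta)|\le\log2+|h_\theta|$. $\square$

### A.2 Recovery of the forward pass

*Proof of Theorem 4.1.* Let $\xi,\xi'$ be independent standard Brownian motions in $\mathbb R^d$. Put

$$q_s=z+\Omega^{1/2}(\xi_s+i\xi'_s),$$

and realize $Q$ as $q_1$. The set

$$\mathcal D=\{q\in\mathcal O_\theta:\ \|u^l(q)-u^l(z)\|_\infty<r_l\ \text{ for all } l\}$$

is open and contains $z$. Its closure lies in $\mathcal G_\theta$, because $u^l(z)$ is real and the guard is closed. Let $\tau$ be the exit time of $q_s$ from $\mathcal D$, and let $\mathcal E=\{\tau>1\}$.

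The bilinear covariation of coordinates $j$ and $k$ of $q_s$ is $(\Omega_{jk}-\Omega_{jk})s=0$. So for $f$ holomorphic on $\mathcal O_\theta$, Itô's formula has no second-order term:

$$f(q_{s\wedge\tau})-f(z)=\int_0^{s\wedge\tau}\nabla f(q_v)^\top\Omega^{1/2}(d\xi_v+i\,d\xi'_v). \tag{A.1}$$

The real and imaginary parts each have quadratic variation $\int_0^{s\wedge\tau}\|\Omega^{1/2}\nabla f(q_v)\|^2dv$. For $f=u^l_j$ and $s\le1$, Lemma 3.2 bounds this by $e^4B^{2l}\sigma^2$.

A real continuous local martingale started at zero, with quadratic variation at most $v$, reaches absolute value $x$ with probability at most $2e^{-x^2/(2v)}$. Apply this to both parts at level $x/\sqrt2$. Since $4e^4<220$,

$$\mathbb P\Big(\sup_{s\le1}|u^l_j(q_{s\wedge\tau})-u^l_j(z)|\ge x\Big)\le4\exp\Big(-\frac{x^2}{220B^{2l}\sigma^2}\Big). \tag{A.2}$$

If $\tau\le1$, one of the $Ld+1$ neurons is displaced by exactly $r_l$ at time $\tau$. A union bound with $x=r_l$ gives $\mathbb P(\tau\le1)\le p_\sigma$. The last assertion follows from (A.2) for the output neuron, because $B^{2(L+1)}\le\Lambda$. $\square$

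### A.3 Gradients and stationarity

*Proof of Theorem 4.2.* By (A.1), $g(\theta;q_{s\wedge\tau},y)$ is a local martingale. By Lemma 3.2, its norm for $s\le1$ and the norm of $G(\theta;q_1,y)$ are both at most

$$\Gamma=C\sqrt\Lambda\,\Big(\sqrt d+\sup_{s\le1}\|q_s\|\Big).$$

Doob's inequality gives $\mathbb E\Gamma^2\le C\Lambda d$, which proves the second bound in (4.1). The local martingale is therefore a martingale, and $\mathbb E\operatorname{Re}g(\theta;q_{1\wedge\tau},y)=g(\theta;z,y)$. On $\mathcal E$, the variable in this expectation equals $G(\theta;q_1,y)$. The bias is thus at most $2\mathbb E[\Gamma\mathbf 1_{\mathcal E^c}]$, and Cauchy–Schwarz proves the first bound.

Put $e_t=G_t-\nabla F(\theta_t)$ and $v_t=(\theta_t-\theta_{t+1})/\eta$. By (4.1), $\mathbb E\|e_t\|^2\le C\Lambda d(n_b^{-1}+p_\sigma)$. The projection inequality gives $\langle G_t,v_t\rangle\ge\|v_t\|^2$. Hence

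$$F(\theta_{t+1})\le F(\theta_t)-\tfrac{3\eta}4\|v_t\|^2+\eta\|e_t\|\|v_t\|\le F(\theta_t)-\tfrac\eta2\|v_t\|^2+\eta\|e_t\|^2.$$

Projection is nonexpansive, so $\|\mathcal P(\theta_t)\|^2\le2\|v_t\|^2+2\|e_t\|^2$. Sum over $t$ and use $F\ge0$. $\square$

### A.4 Learning below the threshold

*Proof of Theorem 4.3.* If two points of $\Theta$ differ by at most $\kappa$ in every entry, induction on the layers shows that their preactivations on $[-1,1]^d$ differ by at most $2d^{3/2}\Lambda\kappa$. There is therefore a finite set $\mathcal N\subset\Theta$ that approximates every network, in all its preactivations, within $\varepsilon/8$, and satisfies

$$\log|\mathcal N|\le CLd^2\log(d\Lambda/\varepsilon). \tag{A.3}$$

Let $X_\theta=\operatorname{Re}\ell(Yh_\theta(W+iV))$ on the guard, and $X_\theta=0$ off it. Then $|X_\theta|\le11Bd$. Applying (A.1) to the loss, as in A.3, gives $|\mathbb EX_\theta-F(\theta)|\le22Bd\,p_\sigma$.

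Minimize the empirical mean of $X_\theta$ over $\mathcal N$. By Hoeffding's maximal inequality, the expected excess risk is at most

$$\varepsilon/8+44Bd\,p_\sigma+22Bd\sqrt{2\log(2|\mathcal N|)/n}.$$

For small $c$, the hypothesis gives $p_\sigma\le\varepsilon/(100Bd)$. The stated sample size then makes the total at most $\varepsilon$. $\square$

### A.5 Preparatory estimates for the lower bounds

For a signed measure, $\|\cdot\|$ denotes total mass of the absolute value. The total variation distance between probability measures is half the norm of their difference.

**Lemma A.1 (Label reversal).** Suppose that $F(\theta)\le1/3$ for some $\theta\in\Theta$ under a law $P$. If the laws of $(W,Y)$ and $(W,-Y)$ are within total variation distance $\Delta$, then $n^*(1/4)\ge1/(7\Delta)$. The same holds for $n^*_{\rm bd}$ if $\theta$ has preactivations bounded by $3$ almost surely.

*Proof.* Negating the output layer gives risk at most $1/3$ under the law of $(Z,-Y)$. Since $\ell(t)+\ell(-t)\ge2\log2$, the risks of any predictor under the two laws sum to at least $2\log2$. The learner's outputs under the two laws can be coupled to agree with probability at least $1-n\Delta$. So (4.2) forces $(1-n\Delta)\log2\le7/12$, and hence $n\Delta>1/7$. $\square$

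Let $\omega$ be the arcsine law on $[-1,1]$, and let $T_j$ be the Chebyshev polynomials. Fix $0<\varrho\le1$, $j\ge1$ and a sign $s$. For $t\in[-1,1]$, let

$$\mu_t=\text{the law of }\varrho X,\quad\text{where } X\sim(1+tsT_j)\,\omega. \tag{A.4}$$

Then $\mu_t=\mu_0+t\nu$ for a signed measure $\nu$. The *signal* of a real function $f$ is

$$a=\int f\,d\nu=s\int f(\varrho x)T_j(x)\,d\omega(x),$$

and we always choose $s$ so that $a\ge0$.

**Lemma A.2 (Noise hides the parameter).** If $j\ge k$ and $k\sigma^2\ge2e\varrho^2$, then

$$\delta:=\|\nu*N(0,\sigma^2)\|\le2\big(e\varrho^2/(k\sigma^2)\big)^{k/2}.$$

*Proof.* The moments $m_i$ of $\nu$ vanish for $i<k$ and satisfy $|m_i|\le\varrho^i$. The density of $\nu*N(0,\sigma^2)$ relative to $N(0,\sigma^2)$ has the Hermite expansion $\sum_im_i\mathrm{He}_i(w/\sigma)/(\sigma^ii!)$. Its squared $L^2$ norm is

$$\sum_{i\ge k}\frac{m_i^2}{\sigma^{2i}i!}\le\sum_{i\ge k}\Big(\frac{e\varrho^2}{k\sigma^2}\Big)^i.$$

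The $L^1$ norm is at most the $L^2$ norm. $\square$

**Lemma A.3 (From Taylor to Chebyshev coefficients).** Let $f$ be holomorphic near $\{|x|\le5\}$, real on the real axis, and bounded by $M$ on that disc. If its $k$th Taylor coefficient $f_k$ is nonzero and $k\ge1$, then some $j\ge k$ satisfies $|\int fT_j\,d\omega|\ge f_k^2/(36M)$.

*Proof.* Write $f=\sum_j\alpha_jT_j$, where $\alpha_j=2\int fT_j\,d\omega$ for $j\ge1$. The Bernstein ellipse with parameter $9$ lies in the disc, so $|\alpha_j|\le2M9^{-j}$ [17, Theorem 8.1]. Put $\bar\alpha=\max_{j\ge k}|\alpha_j|$. Then $|\alpha_j|\le\sqrt{2M\bar\alpha}\,3^{-j}$ for $j\ge k$.

The disc $|x|\le3/4$ lies inside the ellipse with parameter $2$, so $|T_j|\le2^j$ there. Only terms with $j\ge k$ contribute to $f_k$. Cauchy's estimate gives

$$|f_k|\le(4/3)^k\sqrt{2M\bar\alpha}\sum_{j\ge k}(2/3)^j\le3\sqrt{2M\bar\alpha}.\qquad\square$$

**Lemma A.4 (Iterated tanh).** Let $f$ be the $J$-fold iterate of $x\mapsto\tanh(Bx)$, where $J\ge1$. Put $\Lambda_J=\sum_{l=1}^JB^{2l}$ and $\varrho=1/(10\sqrt{\Lambda_J})$. For every $k\ge1$, some $j\ge k$ gives $f$ a signal $a\ge e^{-12k}/(10\sqrt J)$.

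*Proof.* Write $\ll$ for coefficientwise domination of power series with nonnegative coefficients. Composition preserves this order when the constant terms vanish. The coefficient of $y^{2i+1}$ in $\tan y$ is

$$2(2/\pi)^{2i+2}\sum_{n\text{ odd}}n^{-2i-2}.$$

It equals $1$ for $i=0$ and lies between $(8/\pi^2)(4/\pi^2)^i$ and $(4/\pi^2)^i$. Define

$$S_v(y)=\frac y{\sqrt{1-vy^2}}=\sum_{i\ge0}\binom{2i}i4^{-i}v^iy^{2i+1}.$$

For $i\ge1$ we have $2^{-i}\le\binom{2i}i4^{-i}\le1/2$. Hence $S_{1/3}\ll\tan\ll S_1$.

Let $\tilde f$ be the $J$-fold iterate of $\tan(By)$. The identities $S_v\circ S_w=S_{v+w}$ and $S_v(By)=BS_{vB^2}(y)$ give, by induction,

$$B^JS_{\Lambda_J/3}\ll\tilde f\ll B^JS_{\Lambda_J}.$$

The Taylor coefficients of $f$ and $\tilde f$ agree in absolute value. Thus $f(\varrho x)/(B^J\varrho)$ is holomorphic for $|x|<10$ and bounded by $6$ for $|x|\le5$. Its coefficient of $x^{2i+1}$ has absolute value at least $600^{-i}$.

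Apply Lemma A.3 with $2i+1\in\{k,k+1\}$. This gives $a\ge B^J\varrho\,600^{-k}/216\ge B^J\varrho\,e^{-12k}$. Finally, $\Lambda_J\le JB^{2J}$. $\square$

### A.6 Impossibility above the threshold

Put $m=\lceil128\log d\rceil$ and $D=\lfloor d/m\rfloor$. Fix disjoint coordinate blocks $I_1,\dots,I_m$ of size $D$. Let $\chi$ be tanh, sine, or the ramp $(u+1)_+-(u-1)_+-1$.

**Lemma A.5 (Amplification by one layer).** Let $d$ be large. Suppose that $f:[-1,1]\to[-1,1]$ has signal $a$ in a family (A.4) with $\delta\le1/(2d)$, and that $R:=a\sqrt{D/2}\ge10$. Then there are $c_0\in[-1,1]$ and a law $P$ such that

$$h(z)=\frac1{\sqrt{2m}}\sum_{i=1}^m\big(\chi(\psi_i)-c_0\big),\qquad \psi_i=\frac1{\sqrt{2D}}\sum_{j\in I_i}\Big(f(z_j)-\int f\,d\mu_0\Big),$$

satisfies $\mathbb P(Yh(Z)<1)\le1/d$ and has risk at most $1/3$. The laws of $(W,Y)$ and $(W,-Y)$ are within total variation distance $2m\,2^{-R/30}$.

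*Proof. Two priors.* When the coordinates of a block are independent with law $\mu_t$, the variable $\psi_i$ has mean $Rt$ and variance at most $1/2$. Let $H(t)=\mathbb E_t\chi(\psi_i)$, a continuous function bounded by one. There is $\gamma\le5/R\le1/2$ with

$$H(\gamma)\ge1/2,\qquad H(-\gamma)\le-1/2.$$

For tanh and the ramp, take $\gamma=5/R$ and use Chebyshev's inequality. For sine, take $\gamma=\pi/(2R)$ and use $\cos x\ge1-x^2/2$.

Suppose that a polynomial $\mathsf p$ is within $1/4$ of $H$ on $[-1,1]$. Bernstein's inequality, $|\mathsf p'(t)|\le\deg(\mathsf p)\|\mathsf p\|_\infty/\sqrt{1-t^2}$, gives

$$1/2\le\mathsf p(\gamma)-\mathsf p(-\gamma)\le3\gamma\deg\mathsf p.$$

Thus $\deg\mathsf p\ge K:=\lceil R/30\rceil$. By the Hahn–Banach and Riesz theorems, a signed measure of norm one annihilates all polynomials of degree below $K$ and integrates $H$ to at least $1/4$. Its positive and negative parts each have mass $1/2$. Doubling them gives probability measures $\lambda_+,\lambda_-$ on $[-1,1]$ with equal moments below order $K$ and

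$$\int H\,d\lambda_+-\int H\,d\lambda_-\ge1/2.$$

Let $c_0$ be the average of these two integrals.

*The clean law.* Draw $Y$ uniformly. Given $Y$, draw $t_1,\dots,t_m$ independently from $\lambda_Y$. Then draw the coordinates in $I_i$ independently from $\mu_{t_i}$, and set unused coordinates to zero.

Given $Y$, the variables $Y(\chi(\psi_i)-c_0)$ are independent, have mean at least $1/4$, and lie in an interval of length two. By Hoeffding's inequality, their average is at least $1/8$ except with probability $e^{-m/128}\le1/d$. On that event, $Yh\ge\sqrt{m/128}\ge1$. Since $|h|\le\sqrt{2m}$, the risk is at most $\ell(1)+(1+\sqrt{2m})/d\le1/3$.

*The noisy law.* Write a tilde for convolution with $N(0,\sigma^2)$. Given $t$, a noisy block has law

$$(\tilde\mu_0+t\tilde\nu)^{\otimes D}=\sum_{i=0}^Dt^iN_i,\qquad \|N_i\|\le\binom Di\delta^i\le2^{-i}.$$

The terms with $i<K$ have the same integral under $\lambda_+$ and $\lambda_-$. The two conditional laws of a block are therefore within total variation distance $\sum_{i\ge K}2^{-i}=2^{1-K}$. Sum over the $m$ conditionally independent blocks. $\square$

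*Proof of Theorem 4.4.* In each case the first $L-1$ hidden layers are diagonal and compute $f(z_j)$. The last hidden layer computes $\chi(\psi_i)$, using two units per block for the ReLU. Its rows have norm $2^{-1/2}$, and rows for different blocks have disjoint supports. Its operator norm and the norm of the output row are therefore at most one. All biases are at most $d$ in absolute value for large $d$. So $h$ belongs to the class, and Lemmas A.1 and A.5 give

$$\log n^*(1/4)\ge c\,a\sqrt{d/\log d}-\log(14m) \tag{A.5}$$

whenever $\delta\le1/(2d)$ and $R\ge10$. In each case below, $R\to\infty$.

(a) Use Lemma A.4 with $J=L-1$ and $k=\lceil(\alpha/24)\log d\rceil$. Since $L\le d^{\alpha/2}$, we obtain $a\ge c\,d^{-3\alpha/4}$. We also have $\Lambda\le3B^4\Lambda_{L-1}$. For large $C(\alpha,B)$, the hypothesis therefore gives $e\varrho^2/(k\sigma^2)\le e^{-96/\alpha}$. Lemma A.2 yields $\delta\le2d^{-2}$, and (A.5) applies.

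(b) Let $f$ be the $(L-1)$-fold iterate of sine, and take $\varrho=1$. The absolute values of its Taylor coefficients are those of the corresponding iterate of $\sinh$, which dominates $\sinh\circ\sinh$. For odd $v,w$, the term $(y^w/w!)^v/v!$ shows that

$$|f_{vw}|\ge v^{-v}w^{-vw}.$$

Choose odd integers $w\sim\log\log d$ and $v\sim\log d/(\log\log d)^{3/2}$, and put $k=vw$. Then $v\log v+k\log w=o(\log d)$. Lemma A.3, with $M$ depending only on $L$, gives $a\ge d^{-o(1)}$.

For large $d$, $k\sigma^2/e\ge(\log d)^{\alpha/2}$. Hence $\delta\le2\exp(-\frac\alpha4k\log\log d)\le1/(2d)$, and (A.5) applies.

(c) Take $f(x)=x_+$, $\varrho=\sigma$ and $j=k=2\lceil\log d\rceil$. Direct integration gives $a=\sigma/[\pi(k^2-1)]$. Lemma A.2 gives $\delta\le2(e/k)^{k/2}\le1/(2d)$. The first term in (A.5) is at least $c\,d^{\alpha/2}/(\log d)^{5/2}$. $\square$

### A.7 The cost of depth: lower bound

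In A.7 and A.8, constants may depend on $L,B,\sigma,\varepsilon$, and $d$ is large.

Put $m=\lfloor d^{1/L}\rfloor$ and $k=\lfloor(\log m)/(96L)\rfloor$. Apply Lemma A.4 to tanh itself, so that $\varrho=1/10$. We obtain a family (A.4) with $j\ge k$ and

$$\int\tanh\,d\mu_t=at,\qquad 1\le a^{-1}\le10\,m^{1/(8L)}.$$

*The clean law.* Take a complete $m$-ary tree with its root at level $L+1$ and its leaves at level $1$. Give the root the value $t=Y$, with $Y$ uniform. The children of a node with value $t$ receive independent values with law $(1+tsT_j)\omega$. For each leaf, one input coordinate equals $\varrho$ times its value. The remaining coordinates are zero.

*The network.* Identify the nodes at level $l$ with neurons in layer $l$, and take $A_1=I$. A hidden node above the leaves computes

$$u=\frac\varrho{ma}\sum_{\text{children}}\tanh u_{\rm child}.$$

The root uses the coefficient $2/(ma)$ instead. In each of these layers, the rows have disjoint supports and norm at most $2/(a\sqrt m)\le1$. The network therefore belongs to $\Theta$.

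Let $\mathcal A$ be the event that, at every internal node with value $t$,

$$\Big|\frac1m\sum_{\text{children}}\tanh(\varrho\,t_{\rm child})-at\Big|\le m^{-1/4}.$$

Hoeffding's inequality gives $\mathbb P(\mathcal A^c)\le2de^{-\sqrt m/2}$. Let $e_l$ be the largest value of $|u-\varrho t|$ at level $l\le L$, and let $e_{L+1}=|h_\theta(Z)-2Y|$. On $\mathcal A$,

$$e_1=0,\qquad e_{l+1}\le(2/a)(e_l+m^{-1/4}).$$

Thus every $e_l$ is at most $L\,20^Lm^{-1/8}\le1$. Let $P$ be the law of $(Z,Y)$ conditional on $\mathcal A$. Under $P$, all preactivations are bounded by $3$ and $Yh_\theta(Z)\ge1$. The risk is at most $\ell(1)<1/3$.

*The noisy law.* We first work without conditioning. Given the value $t$ of a node at level $l+1$, the noisy leaves in the subtree of one child have a law that is affine in $t$. Write it as $P_l+t\nu_l$, and put $\delta_l=\|\nu_l\|$. Since $k\asymp\log d$, Lemma A.2 gives

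$$\log(1/\delta_1)\ge c\log d\,\log\log d.$$

In particular, $\delta_1\le(2m)^{-2}$. The construction gives

$$\nu_{l+1}=\int(P_l+t\nu_l)^{\otimes m}\,sT_j(t)\,d\omega(t).$$

Expand the tensor power in $t$. All powers below $k$ integrate to zero. If $\delta_l\le(2m)^{-2}$, it follows that

$$\delta_{l+1}\le\sum_{i\ge k}(m\delta_l)^i\le2(m\delta_l)^k\le\delta_l^{k/2}.$$

By induction,

$$\log(1/\delta_L)\ge(k/2)^{L-1}\log(1/\delta_1)\ge c(\log d)^L\log\log d.$$

Given $Y=\pm1$, the noisy leaves have laws $(P_L\pm\nu_L)^{\otimes m}$. These are within total variation distance $m\delta_L$. After conditioning on $\mathcal A$, Lemma A.1 applies with

$$\Delta=m\delta_L+4de^{-\sqrt m/2}.$$

This proves the lower bound of Theorem 4.6. $\square$

### A.8 The cost of depth: upper bound

We replace the activation and the loss by polynomials, for which complex correction is exact. A penalty protects against parameters whose preactivations are large.

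*Polynomial networks.* The activation is holomorphic near $[-5,5]$, so polynomials approximate it there at a geometric rate [17, Theorem 8.2]. Choose a real polynomial $\tilde\phi$ of degree at most $k$, where $k\asymp\log d$ and $2^k\ge5Bd$, with error at most $\varepsilon/(8LB^L\sqrt d)$ on $[-5,5]$. Let $\tilde h_\theta$ and $\tilde u^l$ denote the network with activation $\tilde\phi$ and its preactivations. If all $\|u^l(z)\|_\infty\le4$, induction on the Euclidean error of each layer gives

$$|\tilde h_\theta(z)-h_\theta(z)|\le\varepsilon/8. \tag{A.6}$$

Write $[t]$ for $t$ clipped to $[-5,5]$. Fix a real polynomial $\tilde\ell$ with

$$\tilde\ell(t)\ge\ell([t])\ \text{ on }\mathbb R,\qquad \tilde\ell\le\ell+\varepsilon/8\ \text{ on }[-5,5].$$

To construct it, approximate $\ell([t])+\varepsilon/32$ within $\varepsilon/32$ on $[-6,6]$, and add $(\varepsilon/16)(t/5)^{2i}$ for large $i$.

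*Growth.* For complex $q$, put $M_l(q)=2+\|\tilde u^l(q)\|_\infty$. Since $|\tilde\phi|\le2$ on $[-1,1]$, Bernstein's growth inequality gives $|\tilde\phi(u)|\le2(1+2|u|)^k$ on $\mathbb C$. Hence

$$M_{l+1}\le5Bd\,M_l^{2k}\le M_l^{3k}.$$

There is therefore an integer $K\asymp(\log d)^L$, with $K\ge\log d$, such that

$$|\tilde\ell(y\tilde h_\theta(q))|\le M_1(q)^K\qquad(\theta\in\Theta,\ q\in\mathbb C^d). \tag{A.7}$$

*The corrected loss.* With $Q=W+iV$, define

$$J_\theta=\operatorname{Re}\tilde\ell(Y\tilde h_\theta(Q)),\qquad X_\theta=\begin{cases}J_\theta,&M_1(Q)\le K,\\(3K)^K,&M_1(Q)>K.\end{cases}$$

Then $|X_\theta|\le(3K)^K$. For polynomials, (A.1) holds without stopping and defines a martingale. Thus $\mathbb E[J_\theta\mid Z,Y]=\tilde\ell(Y\tilde h_\theta(Z))$.

Let $N=\|A_1(U+iV)\|_\infty$. Then $|M_1(Q)-M_1(Z)|\le N$ and $\mathbb P(N>t)\le4de^{-t^2/(4B^2)}$. Since $K\ge\log d$, uniformly in $\theta$,

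$$\mathbb E\big[(3K+N)^K\mathbf 1_{\{N>K/2\}}\big]\le4d\sum_{i\ge1}(7iK)^Ke^{-i^2K^2/(16B^2)}=o(1). \tag{A.8}$$

We claim that, uniformly in $\theta\in\Theta$ and $(Z,Y)$,

$$\mathbb E[X_\theta\mid Z,Y]\ge\ell(Y[\tilde h_\theta(Z)])-o(1). \tag{A.9}$$

There are two cases.

- Suppose $M_1(Z)\le2K$. By (A.7), $X_\theta\ge J_\theta$ whenever $N\le K$. Otherwise $X_\theta\ge J_\theta-(2K+N)^K$. Now use (A.8) and $\tilde\ell(t)\ge\ell([t])$.
- Suppose $M_1(Z)>2K$. Then $X_\theta=(3K)^K$ unless $N>K$. By (A.8), its conditional mean is $(3K)^K-o(1)$, which exceeds $\ell(-5)$.

*The learner.* Choose a qualifying parameter whose risk is within $\varepsilon/8$ of the restricted infimum. Let $\theta'$ be its approximation in the set $\mathcal N$ of (A.3). The preactivations of $\theta'$ are bounded by $4$ almost surely, so $X_{\theta'}=J_{\theta'}$ unless $N>K/2$. By (A.6)–(A.8), $\mathbb EX_{\theta'}$ exceeds the restricted infimum by at most $\varepsilon/2+o(1)$.

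Let $\hat\theta$ minimize the empirical mean of $X_\theta$ over $\mathcal N$, and return the predictor $[\tilde h_{\hat\theta}]$. By (A.9) and Hoeffding's maximal inequality, its expected excess risk is at most

$$\varepsilon/2+o(1)+2(3K)^K\sqrt{2\log(2|\mathcal N|)/n}.$$

This is at most $\varepsilon$ for some $n$ with $\log n=O(K\log K)=O((\log d)^L\log\log d)$. The proof of Theorem 4.6 is complete. $\square$
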